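# Frozen Regions and an Arctic Circle in Double-Weighting Kernel Mean Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-weighting kernel mean matching (DW-KMM) corrects a covariate shift by weighting both training and testing samples. Its population problem has infinitely many solutions, so it does not determine which samples the method discards. We study this question for the Gaussian kernel. In every dimension, all weights tend to zero in a fixed region of positive test probability, even when there is no shift. On an interval we identify this frozen region exactly, in terms of the optimal value of the program. It is the saturated region of a constrained equilibrium measure, and the constraint is the harmonic mean of the two densities. For uniform data on $[-1,1]$, the surviving interval $[-a,a]$ and the optimal value $n^{-cn}$ satisfy $a^2+c^2=1$. We also determine the scale of regularization needed to prevent freezing.

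## 1. Introduction

Under covariate shift, training and testing instances have different densities $p$ and $q$. Segovia-Martín, Mazuelas and Liu (2023) adapt to the shift with a testing weight $\alpha$ and a training weight $\beta$ such that $\alpha q=\beta p$. Their analysis is built on the clipped pair

$$\alpha_C=\min(Cp/q,1),\qquad \beta_C=\min(q/p,C).\tag{1}$$

When the densities are unknown, they compute weights with a convex program, DW-KMM.

The equation $\alpha q=\beta p$ has many solutions besides (1), and the program's choice among them depends on the fine structure of the sample. This choice matters. A training sample with zero weight is ignored, and a testing sample with zero weight is labelled at random. We therefore ask: **which samples does DW-KMM discard?**

One expects it to discard the samples in regions of poor overlap. We show that it also discards regions of perfect overlap. We call a region *frozen* if all its weights, training and testing, tend to zero uniformly. The main contributions are the following.

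- We prove that in every dimension DW-KMM freezes a layer of fixed width along the boundary, and every region where either density is sufficiently small.
- On an interval, we determine the frozen region for arbitrary continuous densities, with matching inner and outer bounds.
- We obtain the sharp number of moments that double-weighting can balance on an interval while keeping a positive fraction of the weight. It is asymptotic to $n\int 2pq/(p+q)$.
- We show that freezing persists under a ridge penalty $\exp(-\Theta(n^{1/d}\log n))$ and disappears under a vanishing penalty $\exp(-o(n^{1/d}\log n))$.

**Notations.** We write $\|\mathbf v\|_n^2=n^{-1}\sum_i v_i^2$ and $m=n^{1/d}$. The distance from $x$ to the boundary of the instance set is $\Delta(x)$. Densities are identified with the measures they define. The letter $A$ denotes constants that do not depend on $n$.

## 2. Preliminaries

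This section states the optimization problem, reviews earlier work, and recalls a problem from potential theory.

**Setup.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex with non-empty interior. The densities $p$ and $q$ are continuous on $\mathcal X$, and their supports need not be nested. The training instances $x_1,\dots,x_n$ and testing instances $x_{n+1},\dots,x_{2n}$ are the first $n$ terms of two independent i.i.d. sequences. The kernel is $k(x,y)=\exp(-|x-y|^2/(2b^2))$, with $b$ fixed.

Let $s_i=-1$ for training instances and $s_i=1$ for testing instances. For weights $\mathbf w=(\boldsymbol\beta,\boldsymbol\alpha)\in\mathbb R^{2n}$, put

$$\nu=\frac1n\sum_{i=1}^{2n}s_iw_i\delta_{x_i},\qquad J=\iint k\,d\nu\,d\nu .$$

**DW-KMM.** We study the minimizer $\mathbf w$ of the strictly convex problem

$$\begin{aligned}V_n=\min\ &J+\xi_n\|\mathbf w\|_n^2\\ \text{s.t. }\ &0\preceq\boldsymbol\beta\preceq C,\quad 0\preceq\boldsymbol\alpha\preceq1,\quad |\nu(\mathcal X)|\le\epsilon_n,\quad \|\mathbf 1-\boldsymbol\alpha\|_n\le r,\end{aligned}\tag{2}$$

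where $\epsilon_n\ge1/n$. DW-KMM is the case $\xi_n=0$, $C=B/\sqrt D$, $r=1-1/\sqrt D$, where $B$ bounds $q/p$. Throughout, we assume

$$r_0:=\|1-\alpha_C\|_{L^2(q)}<r<1.\tag{3}$$

For DW-KMM we have $\alpha_C\ge1/\sqrt D$, and (3) holds for every $D>1$ unless $q/p=B$ almost surely under $q$.

We measure the optimal value and the ridge parameter by the exponents

$$V_n=m^{-c_nm},\qquad \xi_n=m^{-\ell_nm}.\tag{4}$$

We assume $\xi_n\to0$ and $\ell_n\to\ell\in[0,\infty]$, so DW-KMM has $\ell=\infty$. Appendix A shows that $c_nm$ can be read as the polynomial degree up to which the two samples are balanced.

### 2.1 Main existing results

**Kernel balancing.** Conventional KMM (Huang et al., 2006; Yu and Szepesvári, 2012) fixes $\alpha=1$, so its population solution is unique. For DW-KMM, Segovia-Martín et al. (2023, Theorem 4.1) bound the empirical discrepancy of population solutions. They do not describe the minimizer of (2).

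Tarr and Imai (2021) and Laghuvarapu et al. (2026) study related programs that weight both samples. They derive optimality conditions and associate zero weights with poor overlap. Hayakawa (2026) shows that positive reweighting of one sample can beat the Monte Carlo rate. We know of no earlier result that locates the discarded region.

**Discrete orthogonal polynomials.** Rakhmanov (1996) showed that polynomials whose degree is proportional to the number of nodes are governed by a constrained equilibrium problem; see also Kuijlaars (2023). The same mechanism produces the arctic circle of random tilings (Johansson, 2002), from which we borrow our terminology. In those works the constraint is the density of the nodes. Here the nodes have density $p+q$, but the non-negativity of the weights leads to a smaller constraint.

### 2.2 Constrained equilibrium measures

Let $\sigma$ be a bounded density on $[-1,1]$ with total mass $|\sigma|$, and let $0<c<|\sigma|$. Among measures $0\le\rho\le\sigma$ of mass $c$, the energy $-\iint\log|x-y|\,d\rho\,d\rho$ has a unique minimizer $\rho_c$. We call

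$$\mathcal L_c=\operatorname{supp}(\sigma-\rho_c)$$

the *liquid set*. The minimizer is characterized by the existence of a constant $F_c$ such that the continuous function

$$u_c(z)=\int\log|z-y|\,d\rho_c(y)-F_c$$

is non-negative on $\operatorname{supp}\rho_c$ and non-positive on $\mathcal L_c$ (Rakhmanov, 1996; Dragnev and Saff, 1997).

## 3. Freezing under General Covariate Shift

This section shows that a frozen region exists in every dimension and describes its effect on the classifier.

**Theorem 3.1.** *Let $\ell>0$. There are $\kappa,\gamma>0$ such that, almost surely for all large $n$,*

$$w_i\le \exp(-\gamma n^{1/d})\quad\text{for every }x_i\in\mathcal F:=\Big\{x\in\mathcal X:\min(p(x),q(x))\sqrt{\Delta(x)}\le\kappa\Big\}.$$

*The constant $\kappa$ depends only on $d$, $\operatorname{diam}\mathcal X$, $C$, $r-r_0$ and $\ell$.*

*Proof.* See Appendix B. ∎

**Remarks.** The function $\min(p,q)\sqrt\Delta$ is continuous and vanishes on the boundary. It is not identically zero, because $r_0<1$. Hence $\mathcal F$ contains a non-empty open set on which both densities are positive. It follows that under (3) the DW-KMM weights never converge to (1), or to any pair that is positive throughout the overlap.

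The set $\mathcal F$ does not depend on the bandwidth. It includes regions where $q$ is small and $p$ is large, to which (1) assigns full confidence.

**Predictive confidence.** Algorithm 1 of Segovia-Martín et al. (2023) computes scores $\alpha(x)\Phi(x,y)^{\mathsf T}\boldsymbol\mu^*$ for labels $y\in\mathcal Y$. It turns them into a randomized rule $h(y|x)$, by the softmax for log-loss and by projection onto the simplex for 0-1-loss.

**Corollary 3.2.** *Let $\ell>0$, let $\Phi$ be bounded, and suppose $\|\boldsymbol\mu^*\|_1\le e^{o(m)}$. Almost surely, $h(y|x_i)\to1/|\mathcal Y|$ uniformly over the testing instances in $\mathcal F$. The error probability of $h$, averaged over all testing instances, asymptotically exceeds the Bayes error by at least*

$$\int_{\mathcal F}\Big(\max_y\Pr(y|x)-\frac1{|\mathcal Y|}\Big)q(x)\,dx .$$

*Proof.* Both maps from scores to probabilities are Lipschitz and send zero to the uniform distribution. Apply Theorem 3.1 and the law of large numbers. ∎

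The condition on $\boldsymbol\mu^*$ holds if the algorithm's confidence vector is increased by $1/n$ in each coordinate. Its objective is then at least $\|\boldsymbol\mu\|_1/n$, and it is at most $\log|\mathcal Y|$ at zero. The deterministic rule is also affected, since training labels in $\mathcal F$ enter the learning problem with vanishing weights.

## 4. The Frozen Region on an Interval

This section determines the frozen region for $\mathcal X=[-1,1]$, where $m=n$. We use the liquid sets of Section 2.2 with

$$\sigma=\frac{2pq}{p+q},\tag{5}$$

taken to be zero where $p+q=0$. The sets $\mathcal L_c$ shrink as $c$ grows.

**Theorem 4.1.** *Let $\ell>0$. Almost surely, for every $c\in(0,|\sigma|)$ and $\eta>0$ there is $\gamma>0$ such that the following hold for all large $n$.*

*(a) If $c_n\ge c+\eta$, then $w_i\le e^{-\gamma n}$ whenever $\operatorname{dist}(x_i,\mathcal L_c)\ge\eta$.*

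*(b) If $c_n\le c-\eta$, then for every $x\in\mathcal L_c$ the testing weights in $(x-\eta,x+\eta)$ sum to at least $\gamma n$.*

Thus the weights survive on the liquid set at level $c_n$ and nowhere else, up to arbitrarily small changes of level and position. The parameters $C$, $r$, $\xi_n$ and $b$ affect this set only through $c_n$. The next result describes that exponent.

**Theorem 4.2.** *Fix $C$, and let $c_n^0$ be the value of $c_n$ for $\xi_n=0$. Almost surely, $\liminf c_n^0$ equals a constant $c^*(r)$, and*

$$0<c^*(r)\le\limsup_n c_n^0\le|\sigma|,\qquad \lim_{r\uparrow1}c^*(r)=|\sigma| .$$

*If $0<\ell<c^*(r)$, then $c_n\to\ell$ almost surely.*

The liquid set is explicit when $\sigma$ is symmetric and unimodal.

**Corollary 4.3 (arctic circle).** *Let $\ell>0$, and let $\sigma$ be even and non-increasing on $[0,1]$. Almost surely, for large $n$ the equation*

$$c_n=2\int_{a_n}^1\frac{x\,\sigma(x)}{\sqrt{x^2-a_n^2}}\,dx\tag{6}$$

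*has a unique solution $a_n$, bounded away from $0$ and $1$. For every $\eta>0$, all weights outside $[-a_n-\eta,a_n+\eta]$ are exponentially small. Every subinterval of $[-a_n,a_n]$ of length $\eta$ carries testing weight of order $n$. For $p=q=1/2$, equation (6) reads*

$$a_n^2+c_n^2=1 .$$

*Proofs.* See Appendix C. ∎

**Role of the harmonic mean.** Sort the pooled sample. The places where it switches between training and testing instances have density $n\sigma$. A polynomial with a zero at every switch in a region separates the two samples there. If it is also exponentially larger there than elsewhere, non-negative weights can balance it only by nearly vanishing in that region. The equilibrium problem determines where $cn$ zeros suffice for this.

**Example.** Let $p=(1-vx)/2$ and $q=(1+vx)/2$ with $0<v<1$. Then $\sigma=(1-v^2x^2)/2$, and (6) becomes

$$c_n=\sqrt{1-a_n^2}\,\Big(1-\frac{v^2(1+2a_n^2)}3\Big).$$

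The ratio $q/p$ is increasing, so the testing weight in (1) is largest at the left end. DW-KMM discards equally long intervals at both ends.

## 5. Regularization

This section shows that the condition $\ell>0$ in Theorem 3.1 is sharp. For $\zeta>0$ define

$$\alpha^*=\min\Big(\frac{\zeta p}{(\zeta+1)p+q},\frac{Cp}q\Big),\qquad \beta^*=\min\Big(\frac{\zeta q}{(\zeta+1)p+q},C\Big).\tag{7}$$

As $\zeta$ increases, $\|1-\alpha^*\|_{L^2(q)}$ moves continuously from $1$ to $r_0$. Choose $\zeta$ so that it equals $r$, and let $\mathbf w^*$ be the values of (7) at the instances.

**Theorem 5.1.** *If $\ell=0$, then $\|\mathbf w-\mathbf w^*\|_n\to0$ almost surely, in every dimension.*

*Proof.* See Appendix D. ∎

**Relation with existing approaches.** The pair (7) is positive throughout the overlap, so no open part of the overlap freezes. Below the cap, $\beta^*$ is a multiple of the relative density ratio of Yamada et al. (2011). Weights of this form are known to minimize variance (Li et al., 2018). What Theorem 5.1 adds is the threshold: the ridge selects them even when it is as small as $\exp(-o(n^{1/d}\log n))$.

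## 6. Conclusion

With a Gaussian kernel, DW-KMM discards a region of positive test probability even when the two distributions coincide. On an interval this region is given by a constrained equilibrium problem for the harmonic mean of the densities. A very small ridge prevents the loss.

The results are asymptotic and concern exact minimizers. For large $n$, a fixed-precision solver will not reach the optimal value, so its output will depend on its tolerance and regularization. Two questions remain open. We do not identify the exact frozen region for $d\ge2$. We also do not prove that $c_n$ converges when $\xi_n=0$, which is why Theorem 4.1 is stated in terms of its observed value.

## A. Balancing Polynomials

Put $\psi(x)=e^{-|x|^2/(2b^2)}$, and $\nu_j=\int x^j\psi\,d\nu$ for a multi-index $j$. Expanding $e^{x\cdot y/b^2}$ gives

$$J=\sum_j\frac{\nu_j^2}{b^{2|j|}j!},\qquad \int k(x,y)\,d\nu(y)=\psi(x)\sum_j\frac{\nu_jx^j}{b^{2|j|}j!}.\tag{8}$$

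**Lemma A.1.** *Let the weights satisfy the box constraints in (2).*

*(i) If $\nu_j=0$ for $|j|\le L$, then $J\le e^{O(L)}/L!$.*

*(ii) Fix $c,\eta>0$ and suppose $J\le m^{-(c+\eta)m}$. Let $f$ be a polynomial with $\deg f\le(c+o(1))m$ and $\sup_{\mathcal X}|f|\le e^{O(m)}$. Then, for large $n$,*

$$\Big|\sum_is_iw_i\psi(x_i)f(x_i)\Big|\le m^{-\eta m/3}.$$

*(iii) If $J\to0$, then $\nu\to0$ weakly.*

*Proof.* The total variation of $\nu$ is at most $1+C$. For (i), use $|\nu_j|\le(1+C)A^{|j|}$ and $\sum_{|j|=l}1/j!=d^l/l!$.

For (ii), $\mathcal X$ contains a cube, so the Bernstein–Walsh and Cauchy inequalities bound the sum of the absolute coefficients of $f$ by $e^{O(m)}$. By (8), each relevant moment satisfies

$$|\nu_j|\le b^{|j|}\sqrt{j!\,J}\le m^{-(\eta/2-o(1))m}.$$

For (iii), every $\nu_j$ tends to zero, and the functions $\psi f$ are dense in the continuous functions on $\mathcal X$. ∎

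**Lemma A.2.** *Let $\bar\alpha q=\bar\beta p$ with $0\le\bar\alpha\le1$ and $0\le\bar\beta\le C$, and let $\bar{\mathbf w}$ be the values of this pair at the instances. Let $L=L_n$ be deterministic. Almost surely there are weights $0\preceq\mathbf w\preceq\bar{\mathbf w}$ with $\nu(\mathcal X)=0$, with $\nu_j=0$ for $|j|\le L$, and with*

$$\frac1n\sum_i(\bar w_i-w_i)\le A_0(1+C)\sqrt{(L+2)^d/n}+o(1),$$

*where $A_0$ is universal.*

*Proof.* Let $\mathcal V$ be spanned by $1$ and the functions $x^j\psi$ with $|j|\le L$. Minimize the lost testing weight $n^{-1}\sum_{i>n}(\bar w_i-w_i)$ over all $0\preceq\mathbf w\preceq\bar{\mathbf w}$ for which $\nu$ annihilates $\mathcal V$. This linear program is feasible at zero. By duality its value is

$$\max_{f\in\mathcal V}\frac1n\Big[\sum_{i>n}\bar w_i\min(1,f(x_i))-\sum_{i\le n}\bar w_if(x_i)_+\Big].$$

Since $\min(1,f)\le\int_0^1\mathbb 1\{f>t\}\,dt\le f_+$, the value is at most

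$$\sup_{f\in\mathcal V}\frac1n\sum_is_i\bar w_i\mathbb 1\{f(x_i)>0\}.$$

Each sum has mean zero because $\bar\alpha q=\bar\beta p$. The sets $\{f>0\}$ have VC dimension at most $\dim\mathcal V\le(L+2)^d$. The standard VC bound therefore gives the stated estimate for the expected supremum. Bounded differences and the Borel–Cantelli lemma make it hold almost surely.

Finally, $\nu(\mathcal X)=0$ and $n^{-1}\sum_is_i\bar w_i\to0$. Hence the lost training weight differs from the lost testing weight by $o(1)$. ∎

Apply Lemma A.2 to (1) with $L=\lfloor\theta m\rfloor$, where $\theta>0$ satisfies $A_0(1+C)\theta^{d/2}<(r-r_0)^2$. By the triangle inequality, the resulting weights are feasible for large $n$. Lemma A.1(i) then gives $\liminf c_n^0\ge\theta$, where the superscript $0$ refers to $\xi_n=0$.

Feasible weights satisfy $(1-r)^2\le\|\mathbf w\|_n^2\le1+C^2$, so $V_n$ is within constant factors of $\max(V_n^0,\xi_n)$. Thus, almost surely,

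$$c_n=\min(c_n^0,\ell_n)+o(1),\qquad \liminf c_n\ge2c_0,\quad\text{where }c_0=\tfrac12\min(\theta,\ell).\tag{9}$$

In particular, if $\ell>0$, then Lemma A.1(ii) applies to the minimizer of (2) for polynomials of degree at most $c_0m$.

## B. Proofs for Section 3

We first construct a polynomial of controlled size that vanishes on a random set.

**Lemma B.1.** *There is $A=A(d)\ge2$ with the following property. Let $y_1,\dots,y_n$ be i.i.d. in $\mathbb R^d$ with density at most $K^d/n$ on $Q=[-1,1]^d$, where $K^d/n$ is a fixed number in $(0,2^{-d-1}]$. For large $n$, with probability at least $1-n^{-3}$ there is a polynomial $g$ of degree at most $AK$ such that*

$$g(0)=1,\qquad g(y_j)=0\ \text{ for }y_j\in Q,\qquad 0\le g(y)\le\big(A\max(1,|y|_\infty)\big)^{AK}\ \text{ on }\mathbb R^d .$$

*Proof.* We first obtain probability $1/2$. Let $\Pi$ be a Poisson process of intensity $2K^d$, written as a union of $n$ independent processes of equal intensity. With $a=2^dK^d/n\le1/2$, each of them meets $Q$ with probability $1-e^{-2a}\ge a$. Choosing one point from each and thinning, we couple the samples so that $\{y_j\}\cap Q\subset\Pi$. It therefore suffices to treat $\Pi$.

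With probability at least $3/4$, $\Pi$ has at most $8(4K)^d$ points in $2Q$. By counting dimensions, a polynomial $h$ of degree at most $K'=O_d(K)$ vanishes on them and has $\sup_Q|h|=1$. The Remez inequality of Brudnyi and Ganzburg (1973) states that

$$\sup_Q|h|\le(4d|Q|/|E|)^{K'}\sup_E|h|\qquad\text{for measurable }E\subset Q .$$

Hence an independent uniform point $z\in Q$ satisfies $|h(z)|\ge(17d)^{-K'}$ with probability at least $3/4$. Chebyshev's growth bound, applied on lines through the origin, gives $|h(y)|\le(2\max(1,|y|_\infty))^{K'}$. So $g=h(z+\cdot)^2/h(z)^2$ has the required properties for $\Pi-z$. This process has the same law as $\Pi$, and $9/16\ge1/2$.

Next we raise the probability. Let $G$ be the set of samples that admit such a polynomial. Talagrand (1995, Theorem 3.1.1) proves that, for a product measure,

$$\Pr\Big(\min_{\mathbf y',\mathbf y''\in G}\#\{j:y_j\notin\{y_j',y_j''\}\}\ge t\Big)\le2^{-t}\Pr(G)^{-2}.$$

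Take $t=\lceil5\log_2n\rceil$. Also, except with probability $n^{-4}$, all points satisfy $|y_j|_\infty\ge n^{-5}$.

Multiply the polynomials for $\mathbf y'$ and $\mathbf y''$. For each of the fewer than $t$ remaining points, multiply also by $(1-y^{(l)}/y_j^{(l)})^2$, where $l$ indexes a coordinate of $y_j$ of largest modulus. These factors add $O(\log n)$ to the degree and contribute a constant $e^{O(\log^2n)}=e^{o(K)}$ to the bound. Enlarging $A$ completes the proof. ∎

**Proof of Theorem 3.1.** Rescale so that $\operatorname{diam}\mathcal X=1/16$. We treat the set $\{p\sqrt\Delta\le\kappa\}$. The proof for $\{q\sqrt\Delta\le\kappa\}$ is the same with the samples exchanged.

*Step 1: a localizing polynomial.* Given $\kappa$, fix $\eta\in(0,1/16]$ such that $(p+\eta)\sqrt{\Delta+\eta}\le3\kappa$ on $\{p\sqrt\Delta\le2\kappa\}$. Condition on a testing instance $x_i$ in this set, and put $\delta=\Delta(x_i)+\eta$. By convexity there are orthonormal coordinates centred at $x_i$ in which $x^{(1)}\ge-\delta$ on $\mathcal X$.

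Fix an odd integer $M\ge\eta^{-1/2}$. With $T_M$ the Chebyshev polynomial, put $\phi(t)=(T_M(t)/(Mt))^2$. This even polynomial satisfies $\phi(0)=1$ and

$$0\le\phi(t)\le\min\big(1,\,4(1+M|t|)^{-2}\big)\quad\text{on }[-1,1].$$

With $v=\sqrt{x^{(1)}+\delta}$, define

$$N(x)=\big[\phi(v-\sqrt\delta)+\phi(v+\sqrt\delta)\big]\prod_{l\ge2}\phi(x^{(l)}),\qquad y=\frac M{16}\Big(\frac{x^{(1)}}{\sqrt\delta},x^{(2)},\dots,x^{(d)}\Big).$$

The bracket is even in $v$, so $N$ is a polynomial in $x$ of degree at most $2dM$. For $t=|v-\sqrt\delta|$ we have $|x^{(1)}|\le t(2\sqrt\delta+t)$, and hence $1+16|y^{(1)}|\le(1+Mt)^2$. Therefore

$$N(x_i)\ge1,\qquad 0\le N\le\min\big(2,\,1/(2|y|_\infty)\big)\quad\text{on }\mathcal X.\tag{10}$$

*Step 2: testing weights.* By uniform continuity we can take $M$ so large, independently of $x_i$ and $n$, that $p\le p(x_i)+\eta$ wherever $y\in Q$. In the coordinates $y$, the training density on $Q$ is then at most $K^d/n$, where

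$$K=16(3\kappa)^{1/d}m/M.$$

Enlarge $M$ so that $K^d/n\le2^{-d-1}$, and let $g$ be the polynomial of Lemma B.1 for the training sample. Put

$$f=gN^T,\qquad T=\lceil(A+A\log_2A+1)K\rceil.$$

By (10), $f$ is non-negative on $\mathcal X$, $f(x_i)\ge1$, and $\sup_{\mathcal X}f\le e^{O(m)}$. It vanishes at the training instances with $y\in Q$ and is at most $2^{-K}$ at the others.

For large $n$ its degree is at most $A'(d)MK=16A'(d)(3\kappa)^{1/d}m$. This bound does not involve $M$, so we can choose $\kappa$ at the outset to make it at most $c_0m$. Lemma A.1(ii) now gives

$$w_i\psi(x_i)\le\sum_{j>n}w_j\psi(x_j)f(x_j)\le nC2^{-K}+m^{-\Omega(m)} .$$

The probability that this fails for some testing instance is at most $n^{-2}$. By the Borel–Cantelli lemma, all testing weights in $\{p\sqrt\Delta\le2\kappa\}$ are eventually at most $e^{-\gamma_1m}$, for some $\gamma_1>0$.

*Step 3: training weights.* Choose $a\in(0,1)$ so that the $a$-neighbourhood in $\mathcal X$ of $\{p\sqrt\Delta\le\kappa\}$ lies in $\{p\sqrt\Delta\le2\kappa\}$. For a training instance $x_i$ in the first set, apply Lemma A.1(ii) to $f=(1-|x-x_i|^2)^{\lfloor c_0m/2\rfloor}$. This gives

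$$w_i\psi(x_i)\le ne^{-\gamma_1m}+n(1-a^2)^{\lfloor c_0m/2\rfloor}+m^{-\Omega(m)}.$$

Since $\psi$ is bounded below on $\mathcal X$, the theorem follows. ∎

## C. Proofs for Section 4

**Potentials.** The function $u_c$ is harmonic off $\operatorname{supp}\rho_c$ and tends to $+\infty$ at infinity. By the minimum principle,

$$u_c\ge0\ \text{ on }\mathbb C,\qquad u_c=0\ \text{ on }\mathcal L_c.\tag{11}$$

Let $c<c'<|\sigma|$. The function $u_{c'}-u_c$ is non-negative on $\mathcal L_c$ and tends to $+\infty$. It is superharmonic on the connected set $\mathbb C\setminus\mathcal L_c$, since $\rho_{c'}\le\sigma=\rho_c$ there. Hence

$$u_{c'}>0\ \text{ off }\mathcal L_c,\qquad \mathcal L_{c'}\subset\mathcal L_c.\tag{12}$$

**The sample.** A *switch* is a gap between adjacent instances of opposite signs. The following hold almost surely.

- (S1) Every interval $I$ contains $n\sigma(I)+o(n)$ switches.
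- (S2) For large $n$, the instances are at least $n^{-4}$ apart, and every interval of length $h\ge n^{-1/2}$ contains at most $Anh$ of them.

For (S1) we use the strong law for runs (Henze and Penrose, 1999, Theorem 2). For samples from densities $f_1,f_2$ with limiting proportions $\pi_1,\pi_2$, the number of switches divided by the total size tends almost surely to $2\pi_1\pi_2\int f_1f_2/(\pi_1f_1+\pi_2f_2)$. Apply this to the instances in each rational interval. Property (S2) follows from bounded densities, Chernoff and union bounds, and the Borel–Cantelli lemma.

Fix a sample sequence satisfying (S1), (S2) and (9). We write $Z_n\to\rho$ if $n^{-1}\sum_{y\in Z_n}\delta_y\to\rho$ weakly.

**Lemma C.1.** *Let $Z_n$ be a set of instances, or a set of midpoints of switches, with $Z_n\to\rho\le\sigma$. Put*

$$\omega_x(z)=\prod_{y\in Z_n\setminus\{x\}}(z-y),\qquad U(z)=\int\log|z-y|\,d\rho(y).$$

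*Uniformly over instances $x$ and $|z|\le3$,*

$$|\omega_x(z)|\le e^{nU(z)+o(n)},\qquad|\omega_x(x)|=e^{nU(x)+o(n)}.$$

*Proof.* Replace $\log|t|$ by the larger function $\log\max(|t|,h)$. The normalized truncated sums converge uniformly, by equicontinuity. Their limits tend uniformly to $U$ as $h\to0$, because $\rho$ has a bounded density. This proves the upper bounds.

At $z=x$, the truncation error is $\int_0^hN_x(t)\,dt/(nt)$, where $N_x(t)$ counts the points of $Z_n\setminus\{x\}$ within distance $t$ of $x$. By (S2), $N_x(t)=0$ for $t<n^{-4}/2$, and $N_x(t)\le An\max(t,n^{-1/2})$. The error is thus $O(h+n^{-1/2}\log n)$. ∎

**Proof of Theorem 4.1(a).** Take $c<c'<\min(c+\eta/2,|\sigma|)$ and put $u=u_{c'}$. By (12), there is $\gamma>0$ such that $u\ge3\gamma$ at all points of $\mathcal X$ at distance at least $\eta$ from $\mathcal L_c$.

Cover $\{x\in\mathcal X:u\ge\gamma\}$ by finitely many disjoint closed intervals on which $u>0$, and let $I$ be their union. By (11), $\rho_{c'}=\sigma$ on $I$. By (S1), we can choose midpoints of switches $Z_n\to\rho_{c'}$ that include every switch in $I$. Outside $I$, this is done by keeping the appropriate fraction in each cell of a slowly refining partition.

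On each component of $I$, the product $s_i\prod_{y\in Z_n}(x_i-y)$ has constant sign. Fix one point between each pair of consecutive components. Multiplying by $\pm1$ and by linear factors at some of these points makes all the signs positive. Let $f$ be the resulting polynomial times $e^{-nF_{c'}}$.

Then $\deg f=(c'+o(1))n$ and $\sup_{\mathcal X}|f|\le e^{O(n)}$. By Lemma C.1,

$$s_if(x_i)=e^{nu(x_i)+o(n)}\ \text{ for }x_i\in I,\qquad|f(x_i)|\le e^{\gamma n+o(n)}\ \text{ for }x_i\notin I .$$

If $c_n\ge c+\eta$, Lemma A.1(ii) gives $\sum_{x_i\in I}w_ie^{nu(x_i)}\le e^{\gamma n+o(n)}$. Hence $w_i\le e^{-2\gamma n+o(n)}$ wherever $u\ge3\gamma$. ∎

**Proof of Theorem 4.1(b).** We may assume $\eta\le1$, and we consider only those $n$ with $c_n\le c-\eta$. We bound the growth of a function given by the optimality conditions. We then show that small weights near $\mathcal L_c$ would force it to oscillate too often.

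*Step 1: optimality conditions.* Apply Lemma A.1(ii) to the Taylor polynomial of $1/\psi$ of degree $\lfloor c_0n\rfloor$. This gives $|\nu(\mathcal X)|\le n^{-\Omega(n)}<\epsilon_n$, so that constraint is inactive.

By Slater's condition there is $\zeta\ge0$ such that $\mathbf w$ minimizes $J+\xi_n\|\mathbf w\|_n^2+\zeta\|\mathbf 1-\boldsymbol\alpha\|_n^2$ over the box. Put $g(x)=\int k(x,y)\,d\nu(y)$. The partial derivatives, multiplied by $n/2$, are

$$g(x_i)+\xi_nw_i-\zeta(1-w_i)\quad(i>n),\qquad -g(x_i)+\xi_nw_i\quad(i\le n).$$

Each is non-positive if $w_i>0$, and non-negative if $w_i$ is below its upper bound. Multiplying by $w_i/n$ and summing yields $0<V_n\le\zeta/4$.

Put $f=g/\zeta$ and $t=\xi_n/\zeta$. Since $V_n\ge\xi_n(1-r)^2$, the number $t$ is bounded. The conditions give

$$f(x_i)\ge1-(1+t)w_i\ \ (i>n,\ w_i<1),\qquad f(x_i)\le tw_i\ \ (i\le n,\ w_i<C).\tag{13}$$

They also give $s_iw_if(x_i)\le1/4$ for all $i$. These $2n$ terms sum to $nJ/\zeta\ge0$, so each is at least $-n/2$. Using this for the weights at their upper bounds and (13) for the rest, we obtain

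$$s_if(x_i)\ge-An\quad\text{for all }i.\tag{14}$$

*Step 2: growth of $f$.* Extend $\psi$ and $f$ to entire functions. Let $P$ be the Taylor polynomial of $f/\psi$ of degree $L=\lceil(c-\eta/2)n\rceil$. By (8) and Cauchy–Schwarz, on $|z|\le3$,

$$|f/\psi-P|\le\frac{e^{O(n)}}\zeta\sqrt{\frac J{L!}}\le\frac{e^{O(n)}}{\sqrt{V_nL!}}\le e^{O(n)}n^{-\eta n/4}.$$

So $P$ also satisfies (14), with a larger $A$.

We now use an alternation argument in the manner of de la Vallée Poussin. The right endpoints of the switches alternate in sign and have limiting measure $\sigma$. Deleting adjacent pairs preserves alternation, so there are alternating sets of instances $Z_n\to\rho_c$.

For large $n$ we have $|Z_n|\ge L+2$. The leading coefficient of the Lagrange interpolant of $P$ on $Z_n$ therefore vanishes:

$$\sum_{x\in Z_n}\frac{P(x)}{\omega_x(x)}=0.$$

The denominators alternate in sign, as do the signs of the instances. Hence (14), Lemma C.1 and (11) give

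$$\sum_{x\in Z_n}\frac{|P(x)|}{|\omega_x(x)|}\le2An\sum_{x\in Z_n}\frac1{|\omega_x(x)|}\le e^{-nF_c+o(n)}.$$

Lagrange's formula $P(z)=\sum_{x\in Z_n}P(x)\omega_x(z)/\omega_x(x)$ and Lemma C.1 now bound $P$. Since $u_c\ge0$, we conclude that

$$|f(z)-\tfrac14|\le e^{nu_c(z)+o(n)}\quad\text{uniformly on }|z|\le3.\tag{15}$$

*Step 3: counting zeros.* Suppose (b) fails. By compactness, there are $x_0\in\mathcal L_c$ and a subsequence along which the testing weights within $\eta/2$ of $x_0$ sum to $o(n)$. By Lemma A.1(iii), so do the training weights in $I=[x_0-\eta/3,x_0+\eta/3]$.

By (13), with $o(n)$ exceptions, $f\ge1/2$ at the testing instances in $I$ and $f\le1/8$ at the training instances in $I$. Thus $f-1/4$ has a zero in all but $o(n)$ of the switches in $I$. Since $x_0\in\operatorname{supp}\sigma$, there are also testing instances $z_n\to x_0$ with $f(z_n)\ge1/2$.

Apply Jensen's formula to $f-1/4$ on the disc with centre $z_n$ and radius $R=\eta/4$. Divide by $n$ and pass to the limit, using (S1) for the zeros and (15) on the circle. This gives

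$$\int\log^+\frac R{|x-x_0|}\,d\sigma\le\frac1{2\pi}\int_0^{2\pi}u_c(x_0+Re^{i\vartheta})\,d\vartheta=u_c(x_0)+\int\log^+\frac R{|x-x_0|}\,d\rho_c .$$

Here $u_c(x_0)=0$ and $\rho_c\le\sigma$. So $\rho_c=\sigma$ near $x_0$, which contradicts $x_0\in\mathcal L_c$. ∎

**Proof of Theorem 4.2.** The variable $\liminf c_n^0$ is invariant under finite permutations of the training–testing pairs. It is therefore constant, by the Hewitt–Savage law. Its positivity and the last assertion follow from (9).

For the upper bound, let $f$ be the monic polynomial with one zero at the midpoint of every switch. Its degree is $(|\sigma|+o(1))n$, and $s_if(x_i)$ has constant sign. By Lemma C.1, $|f(x_i)|\ge e^{-An}$ for all $i$, and $\sup_{\mathcal X}|f|\le e^{An}$. If $c_n^0\ge|\sigma|+\eta$ along a subsequence, Lemma A.1(ii) forces $\max_iw_i\to0$. This contradicts $r<1$.

It remains to let $r\uparrow1$. Fix $r_1\in(r_0,1)$, $c\in(0,|\sigma|)$ and $\eta>0$. When $\xi_n=0$ we have $t=0$, and the lower bound in (9) holds simultaneously for all $r\ge r_1$. The proof of (b) therefore applies to any sequence of radii in $[r_1,1)$. Consequently one $\gamma$ works for all these radii.

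Since $\zeta>0$, the ball constraint is active. So, for large $n$, the inequality $c_n^0\le c-\eta$ implies

$$r^2=\|\mathbf 1-\boldsymbol\alpha\|_n^2\le1-\frac1n\sum_{i>n}w_i\le1-\gamma .$$

Hence $c^*(r)\ge c-\eta$ for all rational $r$ close enough to $1$. As $c^*$ is non-decreasing, the limit follows. ∎

**Proof of Corollary 4.3.** Let $\lambda_v$ be the arcsine distribution on $[-v,v]$. The function $\int\log|z-y|\,d\lambda_v(y)$ attains its minimum at every point of $[-v,v]$. For $0<a<h$ put

$$\rho^h=\int_a^h\lambda_v\,\frac{2v\,dv}{\sqrt{h^2-v^2}} .$$

This is Rakhmanov's solution for a constant constraint, and its mass is $2\sqrt{h^2-a^2}$. Its density at $|x|<h$ is

$$\frac1\pi\int_{\max(a,|x|)}^h\frac{2v\,dv}{\sqrt{(v^2-x^2)(h^2-v^2)}},$$

which equals $1$ for $|x|\ge a$ and is less than $1$ for $|x|<a$.

Write $\sigma=\int\mathbb 1_{[-h,h]}\,\tau(dh)$ for a finite positive measure $\tau$, and let $[-R,R]$ be the support of $\sigma$. For $0<a<R$ put $\rho=\int_{h>a}\rho^h\,\tau(dh)$. Then $\rho=\sigma$ for $|x|>a$ and $\rho<\sigma$ for $|x|<a$. Moreover, $\int\log|z-y|\,d\rho(y)$ attains its minimum throughout $[-a,a]$. By Section 2.2, $\rho=\rho_c$ and $\mathcal L_c=[-a,a]$, where

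$$c=\int_{h>a}2\sqrt{h^2-a^2}\,\tau(dh)=2\int_a^1\frac{x\sigma(x)}{\sqrt{x^2-a^2}}\,dx .$$

This expression decreases continuously and strictly from $|\sigma|$ to $0$ as $a$ goes from $0$ to $R$.

By (9), $c_n$ is bounded away from $0$. It is also bounded away from $|\sigma|$ from below. Otherwise Theorem 4.1(a) would, along a subsequence, freeze everything outside arbitrarily short intervals, contradicting $r<1$. Applying Theorem 4.1 on a sufficiently fine finite grid of values of $c$ completes the proof. ∎

## D. Proofs for Section 5

**Proof of Theorem 5.1.** Let $\mathcal S\subset L^2(p)\times L^2(q)$ be the convex set of pairs $(\beta,\alpha)$ that satisfy the box constraints, $\alpha q=\beta p$ and $\|1-\alpha\|_{L^2(q)}\le r$. The pair $w^*$ in (7) minimizes

$$p\beta^2+q\alpha^2+\zeta q(1-\alpha)^2$$

pointwise under the first two conditions, and it satisfies the third with equality. It is therefore the element of $\mathcal S$ of least norm.

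Fix $h\in(0,1)$. The pair $\bar w=(1-h)w^*+h(\beta_C,\alpha_C)$ satisfies the ball constraint strictly. Apply Lemma A.2 to it with $L=\lceil m\max(\sqrt{\ell_n},1/\log m)\rceil$. Since $L=o(m)$, the resulting weights are feasible for large $n$. By Lemma A.1(i) they have $J=o(\xi_n)$, so

$$V_n\le\xi_n(\|\bar w\|^2+o(1)).$$

Letting $h\to0$ along a sequence, we find that the minimizer of (2) satisfies $J\to0$ and $\limsup\|\mathbf w\|_n\le\|w^*\|$.

Every subsequence has a further subsequence along which the two weighted empirical measures converge weakly. Their limits have the form $\beta p$ and $\alpha q$, where the box constraints hold. The limits are equal by Lemma A.1(iii). For continuous $f$, Cauchy–Schwarz gives

$$\int f(1-\alpha)q=\lim \frac1n\sum_{i>n}f(x_i)(1-w_i)\le r\|f\|_{L^2(q)} .$$

Thus $(\beta,\alpha)\in\mathcal S$, and the least-norm property gives $\langle(\beta,\alpha),w^*\rangle\ge\|w^*\|^2$.

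The functions (7) are bounded and continuous on the relatively open set $\{p+q>0\}$, so $n^{-1}\sum_iw_iw_i^*\to\langle(\beta,\alpha),w^*\rangle$. Also $\|\mathbf w^*\|_n\to\|w^*\|$. Expanding $\|\mathbf w-\mathbf w^*\|_n^2$ shows that it tends to zero. ∎
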